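\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\,\mathrm d}

\title{Skewed Pivot-Blend Modeling with an Unknown Symmetric Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewed pivot-blend makes a density asymmetric by using different scales on the two sides of an unknown pivotal point. Its likelihood requires the base density to be known. We ask what can be learned when the base is known only to be symmetric. Guessing the base is unsafe: with the usual losses, every wrong guess leads maximum likelihood to report unequal scales, even for symmetric errors. We show that symmetry alone identifies the scale ratio, and identifies the pivotal point up to one mirror image. For unimodal bases, we construct an estimator that recovers the skewness at the root-$n$ rate and the mirror pair at its local minimax rate, with no logarithmic loss. When the pivot is away from the mode, we also derive and attain the semiparametric efficiency bound. Near the classical two-piece distributions, freeing the pivot slows the minimax rate for the mode from $n^{-1/2}$ to $n^{-(s-1)/(2s+1)}$ for bases with $s$ derivatives. This is the rate for densities with no symmetry at all.
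\end{abstract}

\textbf{Keywords}: skewed data; two-piece densities; pivotal point; identifiability; minimax rates; semiparametric efficiency.

\section{Introduction}

Regression errors often depart from normality in asymmetry and in tail weight at the same time, and a measure of the first should not respond to the second. Two-piece distributions describe asymmetry by rescaling the two halves of a symmetric density about its mode \citep{FS98,MH00}. \citet{She24} observed that the change of scale need not occur at the mode. Their \emph{skewed pivot-blend} density is
\begin{equation}\label{sp}
f(y)=\frac1K\Big\{\phi\Big(\frac{y-\mu}{\sigma}+m\Big)1_{y\le\mu}+\phi\Big(\frac{y-\mu}{\nu}+m\Big)1_{y>\mu}\Big\},\quad K=\sigma\Phi(m)+\nu\{1-\Phi(m)\}.
\end{equation}
Here $\phi$ is a continuous base density with distribution function $\Phi$, and $\sigma,\nu>0$ are the scales. The pivotal point is $m$ on the scale of the base and $\mu$, the intercept plus $m$, on the scale of the data. Their estimator, SPEUS, maximizes the likelihood for a given $\phi$.

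In applications $\phi$ is rarely known. \citet[Appendix B]{She24} suggest estimating it by a kernel method and leave that problem open. Some restriction is necessary, since any continuous density has the form \eqref{sp} with $\sigma=\nu$ and itself as the base. Their residual diagnostic suggests a restriction: it treats \emph{symmetry} of the back-transformed residuals as a main sign that skewness has been captured. This leads to our question. \emph{If the base is known only to be symmetric, do the data determine the skewness and the pivotal point, and how accurately?}

To our knowledge, no identification result, convergence rate or efficiency bound is available for this model. The paper makes three contributions.
\begin{enumerate}
\item We prove that SPEUS with a wrong base finds skewness even when there is none (Theorem~\ref{swamp}). We then describe all representations of a density by symmetric bases, including multimodal ones. The scale ratio is identified, while the pivot has an indistinguishable \textbf{mirror image} (Theorem~\ref{ident}).
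\item We introduce \textbf{balanced residuals}. For any unimodal base and any increasing loss, their risk is minimized at the truth. They yield an estimator with a nonasymptotic error bound, which a lower bound for the pivot matches at every parameter value (Theorem~\ref{rates}). A one-step correction is efficient when the pivot is away from the mode (Theorem~\ref{eff}).
\item We determine the cost of the free pivot under smoothness. For every integer $s\ge2$, this one parameter makes the minimax rate for the mode equal to the fully nonparametric rate (Theorem~\ref{smooth}).
\end{enumerate}

\paragraph{Notations and symbols.} We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a_+=a\vee0$, and $\R_+=[0,\infty)$. The Euclidean norm is $\|\cdot\|$ and the $L_2$ norm is $\|\cdot\|_2$. A star marks a true value. The law of one observation is $P$ and the empirical measure is $P_n$. Positive constants $c,C$ may change from line to line.

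\section{Balanced Pivot-Blend Estimation}

\subsection{Swamping under a Misspecified Base}

Throughout, $(x_i,y_i)$, $1\le i\le n$, are i.i.d.\ copies of $(x,y)$ with
\[
y=x^T\beta^*+e,
\]
where $x\in\R^p$ is bounded, has first coordinate 1, and is independent of $e$. The detection of spurious skewness is called \emph{swamping}. The first result covers the normal, Laplace and Huber bases used by \citet{She24}.

\begin{theorem}\label{swamp}
Let $\phi=\exp(-\rho)$, where $\rho$ is even, convex, strictly increasing on $\R_+$, and $|\rho'(t)|\le C(1+|t|)$. Suppose that $e$ has finite variance and a density outside the location-scale family of $\phi$. Compute SPEUS over any sufficiently large compact set of values of $(\beta,\log\sigma,\log\nu,m)$. Then, almost surely,
\[
\liminf_{n\to\infty}|\log(\hat\nu/\hat\sigma)|>0 .
\]
In particular, this holds when $e$ is symmetric.
\end{theorem}

The reason is that stretching one tail changes both the midpoints and the lengths of the level sets of the density. The midpoints describe asymmetry and the lengths describe tail weight. The likelihood accepts some false asymmetry in return for a better fit to the lengths. We now separate these two effects.

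\subsection{The Balanced Form and the Mirror Pivot}

For $\kappa\in\R$, $|\gamma|<1$ and $w\ge0$, put
\begin{equation}\label{hinge}
M(u)=\kappa+\gamma(u\vee w)\quad(u\ge0),\qquad H(z)=z+M(|z|)\quad(z\in\R).
\end{equation}
The map $H$ is increasing and $H'(z)+H'(-z)=2$ almost everywhere. Hence $g\circ H^{-1}$ is a density whenever $g$ is an even density, with no normalizing constant. This is an instance of the transformation-of-scale construction of \citet{Jones14}. We call $\xi=M(0)=\kappa+\gamma w$ the \emph{center}. It is the mode when $g$ is unimodal.

\begin{lemma}\label{form}
The densities \eqref{sp} with an even base are exactly the densities $g\circ H^{-1}$ with $g$ an even continuous density. The parameters correspond through
\[
\gamma=\frac{\nu-\sigma}{\nu+\sigma},\qquad w=\sigma m_++\nu(-m)_+,\qquad \mu=\xi+\sign(m)\,w,\qquad g(u(t))=\frac{\phi(t)}K .
\]
Here $u(t)$ increases linearly from $0$ to $w$ on $[0,|m|]$ and has slope $(\sigma+\nu)/2$ afterwards.
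\end{lemma}

\begin{proof}
For $t\ge0$, take the two points at which the argument of $\phi$ in \eqref{sp} equals $\pm t$. Half their distance is $u(t)$. Their midpoint is
\[
\mu-\sign(m)w+\tfrac12(\nu-\sigma)(t-|m|)_+=M(u(t)).
\]
The points are therefore $H(\pm u(t))$, and $f$ equals $\phi(t)/K$ at both. Conversely, given $(g,\kappa,\gamma,w)$, take
\begin{equation}\label{two}
\sigma=1-\gamma,\qquad \nu=1+\gamma,\qquad m=w/\sigma\ \text{ or }\ m=-w/\nu,\qquad \phi(t)\propto g(u(|t|)),
\end{equation}
and apply the same calculation.
\end{proof}

Thus pivot-blend with a symmetric base says that the midpoint of a level set is a broken line in its half-length. Symmetry is the case $\gamma=0$, and the classical two-piece model is the case $w=0$. The two choices in \eqref{two} give the same density. The next theorem shows that any further ambiguity in $(g,M)$ comes from flat stretches of the base.

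\begin{theorem}\label{ident}
Let $g_1,g_2$ be even continuous densities, and let $(M_j,H_j)$, $j=1,2$, have the form \eqref{hinge}. Let $A$ be the set of $u\ge0$ at which $g_1$ is not locally constant. Then
\[
g_1\circ H_1^{-1}=g_2\circ H_2^{-1}\quad\Longleftrightarrow\quad g_1=g_2\ \text{ and }\ M_1=M_2\text{ on }A .
\]
Consequently, suppose that $f$ has the form \eqref{sp} with an even base that is constant on no interval. Then all representations of $f$ with an even base share the same $\nu/\sigma$ and $\xi$. If $\sigma\ne\nu$, they also share $w$, and the possible values of $\mu$ are exactly $\xi-w$ and $\xi+w$.
\end{theorem}

\begin{remark}[\bf Pivot vs.\ Mirror Pivot]
Stretching the right tail of one symmetric density has the same effect as compressing the left tail of another. The back-transformed residuals are exactly symmetric under both descriptions. A symmetry diagnostic can therefore support the scale ratio, but cannot tell on which side of the center the change occurred. We take the pair $\xi\pm w$ as the object to be estimated.
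\end{remark}

\subsection{Balanced Residuals for Skewed Regression}

From now on $e$ has density $g\circ H^{-1}$, with $\kappa$ absorbed into the intercept $\beta_1$. Let $\theta=(\beta,\gamma,w)$, $M_\theta(x,u)=x^T\beta+\gamma(u\vee w)$ and $\xi=\beta_1+\gamma w$. With $r=y-x^T\beta$, define the \emph{balanced residual}
\[
Z_\theta=\begin{cases}
r/(1-\gamma),& r<-(1-\gamma)w,\\
r-\gamma w,& -(1-\gamma)w\le r\le(1+\gamma)w,\\
r/(1+\gamma),& r>(1+\gamma)w.
\end{cases}
\]
It solves $y=Z_\theta+M_\theta(x,|Z_\theta|)$. Thus $|Z_\theta|\le u$ exactly when $y$ lies in the interval $M_\theta(x,u)\pm u$. For a unimodal density, a level set has the largest probability among intervals of its length. Hence, for unimodal $g$,
\begin{equation}\label{order}
\PP(|Z_\theta|\le u)\le\PP(|Z_{\theta^*}|\le u)\qquad\text{for all }\theta\text{ and all }u\ge0 .
\end{equation}
So $\theta^*$ minimizes $\E\rho(|Z_\theta|)$ for \emph{every} nondecreasing loss $\rho$, whether or not the loss matches the base.

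Suppose that an upper bound for $w^*$ is known, and choose units in which it equals 1. We use the two-step estimator
\begin{equation}\label{est}
(\hat\beta,\hat\gamma)\in\argmin_{\beta,\gamma}P_n\big\{(|Z_{\beta,\gamma,0}|\vee1)\wedge2\big\},\qquad
\hat w\in\argmin_{0\le w\le1}P_n|Z_{\hat\beta,\hat\gamma,w}| .
\end{equation}
The first step is a two-piece fit with a bounded loss. Its criterion is unchanged if $0$ is replaced by any $w\le1$. The second step is a one-dimensional search. Neither step estimates a density or uses a bandwidth.

\subsection{Relevant Works}

Describing asymmetry through points of equal density goes back to \citet{CJ08}. The fact behind \eqref{order} also underlies the modal interval of \citet{Ch64}. Orthogonality between skewness and the shape of the base is known in parametric two-piece models \citep{JA11}; see also \citet{Jones14}. We use it here with an infinite-dimensional base. \citet{CHP08} give optimal tests of symmetry against two-piece alternatives split at the center. These works do not estimate a free pivot.

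When $\gamma=0$ is known, our model reduces to adaptive estimation under symmetry \citep{St75,Bi82}. For the location case, \citet{WG26} give recent instance-optimal results. \citet{HL12} characterize singular information in skew-symmetric families at symmetry. The singularity studied below occurs at skewed distributions.

Without any symmetry, the minimax rate for a mode is $n^{-1/(2k+1)}$ at a peak of order $k$ \citep{AQZ22}, and $n^{-(s-1)/(2s+1)}$ at a nondegenerate peak with $s$ derivatives \citep{Ts90}. Our lower bounds show that both rates already hold within the pivot-blend model. The first holds even when only $w$ is unknown.

\section{Analysis of Pivot-Blend with an Unknown Base}

\subsection{Nonasymptotic Error Bounds}

\textsc{Assumption $\mathcal A_k$.} Fix $k\ge1$, $B\ge1$, $\lambda>0$ and $\bar\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] $\|x\|\le B$, and the eigenvalues of $\E xx^T$ are at least $1/B$.
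\item[(ii)] $\theta^*\in\Theta=\{\|\beta\|\le B,\ |\gamma|\le\bar\gamma,\ 0\le w\le1\}$, and \eqref{est} is computed over $\Theta$.
\item[(iii)] $g$ is even, continuous and nonincreasing on $\R_+$, with $g(0)\le B$ and
\[
g(u)-g(v)\ge\lambda(v^k-u^k)\qquad(0\le u\le v\le3).
\]
\end{enumerate}
For suitable constants, (iii) holds with $k=1$ for the Laplace base and with $k=2$ for the normal, Huber, logistic and Student bases. It requires neither derivatives nor moments. The constants in the next theorem depend only on $(p,k,B,\lambda,\bar\gamma)$. With $1/0=\infty$, define
\begin{equation}\label{eps}
\varepsilon_n=\min\Big\{1,\ (n\gamma^{*2})^{-1/(2k+1)},\ \big(n\gamma^{*2}(w^*)^{2k-1}\big)^{-1/2}\Big\}.
\end{equation}

\begin{theorem}\label{rates}
Let Assumption $\mathcal A_k$ hold.

(a) For all $n\ge1$ and $t\ge1$, with probability at least $1-C/t^2$,
\[
\|\hat\beta-\beta^*\|+|\hat\gamma-\gamma^*|\le\frac t{\sqrt n},\qquad |\hat w-w^*|\le t\varepsilon_n,\qquad |\hat\xi-\xi^*|\le t\Big(\frac1{\sqrt n}+|\gamma^*|\varepsilon_n\Big).
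\]

(b) Suppose also that $\sqrt g$ is absolutely continuous on $[0,1]$ with $|(\sqrt g)'(u)|\le Bu^{k-1}$. For every $\theta^*\in\Theta$ and $n$, there is $w'\in[0,1]$ with $|w'-w^*|=c\,\varepsilon_n$ and the following property. Any estimator of $w$ errs by at least $|w'-w^*|/2$ with probability at least $1/4$, under one of $\theta^*$ and $(\beta^*,\gamma^*,w')$. The same holds for $\xi$ with the error multiplied by $|\gamma^*|$. The estimator may use $g$, $\beta^*$ and $\gamma^*$.
\end{theorem}

The estimator does not use $k$, so it adapts to the order of the peak. The bound is uniform over weak skewness and over pivots close to the mode. For $k=2$ and fixed $\gamma^*\ne0$, the rate is $\{n(w^*)^3\}^{-1/2}$ until $w^*$ falls to $n^{-1/5}$, and is $n^{-1/5}$ below that point. The skewness is estimated at the root-$n$ rate throughout, so swamping does not occur.

\subsection{Efficient Estimation}

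Let $\psi=-g'/g$. Write $Z=Z_{\theta^*}$ and $\dot M=(x^T,\ |Z|\vee w^*,\ \gamma^*1_{|Z|<w^*})^T$. Define
\[
I_0=\E\{\psi^2(Z)1_{|Z|<w^*}\},\qquad J_j=\E\{\psi^2(Z)(|Z|-w^*)^j1_{|Z|>w^*}\},\quad j=0,1,2 .
\]

\begin{theorem}\label{eff}
Let Assumption $\mathcal A_k$ hold, with $\theta^*$ interior to $\Theta$ and $\gamma^*\ne0$. Let $g$ be absolutely continuous with $\int(1+z^2)\psi^2g<\infty$. The efficient information for $\theta$, with the symmetric base unknown, is the positive definite matrix
\[
\mathcal I=\E\Big\{\frac{\psi^2(Z)\,\dot M\dot M^T}{1-\gamma^{*2}1_{|Z|>w^*}}\Big\}.
\]
There is a regular estimator $\tilde\theta$, not depending on $g$, with $\sqrt n(\tilde\theta-\theta^*)\Rightarrow N(0,\mathcal I^{-1})$. The asymptotic variances of $\tilde\gamma$ and $\tilde w$ are
\begin{equation}\label{var}
V_\gamma=\frac{(1-\gamma^{*2})J_0}{J_0J_2-J_1^2},\qquad
V_w=\frac1{\gamma^{*2}}\Big\{\frac1{I_0}+\frac{(1-\gamma^{*2})J_2}{J_0J_2-J_1^2}\Big\}.
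\end{equation}
\end{theorem}

The observations between the pivot and its mirror locate the center, and those outside determine the skewness. If $|\psi(z)|\asymp|z|^{k-1}$ near zero, then $I_0\asymp(w^*)^{2k-1}$ for small $w^*$. This explains the last term of \eqref{eps}.

\begin{remark}[\bf Known Base vs.\ Symmetric Base]
Take $m=0$ and $\sigma\ne\nu$. With the base known to be normal, the scores in \eqref{sp} span, up to constants, the first and second powers of $(y-\mu)_+$ and $(\mu-y)_+$. The Fisher information is then nonsingular. With the base known only to be symmetric, Theorem~\ref{rates}(b) limits the accuracy at the same distribution to $n^{-1/5}$. Any root-$n$ precision for the pivot there comes from the assumed shape of the base.
\end{remark}

\subsection{Smooth Bases}

A smooth base generally gives $f$ a kink at the pivot and none at its mirror. One may hope that this restores the root-$n$ rate. It does not, for any finite degree of smoothness.

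Fix an integer $s\ge2$ and $\gamma_0\in(0,\bar\gamma]$. Let $\mathcal P_s$ consist of the models that satisfy $\mathcal A_2$ with $|\gamma^*|\ge\gamma_0$, and for which one of the two bases in \eqref{two} is of class $C^s$ with derivatives of orders $0,\dots,s$ bounded by $B$.

\begin{theorem}\label{smooth}
Let $B$ be large enough and $\lambda$ small enough, and put $r_n=n^{-(s-1)/(2s+1)}$. There are estimators of $w$ and $\xi$ whose errors are $O_P(r_n)$ uniformly over $\mathcal P_s$. Every estimator of either quantity errs by at least $c\,r_n$ with probability at least $1/4$ at some member of $\mathcal P_s$.
\end{theorem}

In the two-piece model $w=0$, the mode is $\beta_1$, and Theorem~\ref{rates}(a) estimates it at the root-$n$ rate with the base unknown. Freeing the pivot therefore removes the whole gain in minimax rate that symmetry of the base had provided.

\section{Illustration: Abalone Age}

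For the abalone data, \citet{She24} report $\hat\sigma=0.9$, $\hat\nu=5.4$ and $\hat m=2$ with a normal base. Lemma~\ref{form} gives $\gamma=5/7$, $w=1.8$, and a center at $0.2$ on their residual scale. The same fitted density arises from another symmetric unimodal base with the pivot at $-1.6$. That base has kinks, so a preference for the pivot at $2$ can rest on normality or smoothness, but not on symmetry.

At this density, \eqref{var} gives $V_\gamma\approx3.6$ and $V_w\approx30$. For a training sample of $1068$ observations, the corresponding standard errors are about $0.06$ for $\gamma$ and $0.17$ for $w$. These figures evaluate the bound at the published fit; we have not reanalyzed the data. They indicate that skewness of this size can be estimated well without specifying the base.

\section{Summary}

With a symmetric base, skewed pivot-blend is a broken-line model for the midpoints of level sets. Fixing the base ties these midpoints to the lengths of the level sets, which causes swamping when the base is wrong. Balanced residuals remove the tie. The skewness can then be estimated at the root-$n$ rate, and the pivot up to its mirror image at the optimal rate \eqref{eps}. Identification allows multimodal bases. The estimation results assume unimodality, a fixed number of bounded predictors and a known bound on $w$, and the estimator in Theorem~\ref{smooth} uses the value of $s$.

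\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Technical Details}

\subsection{Basics}

Assume $\mathcal A_k$ in this subsection. The map $z\mapsto z+M_\theta(x,|z|)$ has slopes in $[1-\bar\gamma,2]$. Evaluating it at $Z_\theta$ and $Z_{\theta'}$ gives, with $u=|Z_{\theta'}|$,
\begin{align}\label{lip}
|Z_\theta-Z_{\theta'}|&\le\frac{|M_\theta(x,u)-M_{\theta'}(x,u)|}{1-\bar\gamma}\notag\\
&\le C\{\|\beta-\beta'\|+(u\vee1)|\gamma-\gamma'|+|\gamma||w-w'|\}.
\end{align}
The same holds with $u=|Z_\theta|$. Hence $|Z_\theta|\wedge2$ satisfies the last bound without the factor $u\vee1$.

Let $f=g\circ H^{-1}$ be the true error density. Define the probability lost by shifting a level set,
\[
\Lambda(u,\delta)=\int_{H(-u)}^{H(u)}f-\int_{H(-u)+\delta}^{H(u)+\delta}f ,
\]
and let $\delta_\theta=M_\theta-M_{\theta^*}$. Then
\begin{equation}\label{cover}
\PP(|Z_\theta|>u)-\PP(|Z_{\theta^*}|>u)=\E\Lambda(u,\delta_\theta(x,u)).
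\end{equation}

\begin{lemma}\label{margin}
We have $\Lambda\ge0$. For $0<u\le2$ and $d>0$,
\[
\Lambda(u,\delta)\ge\frac\lambda4u^{k-1}(|\delta|\wedge u)^2,\qquad \int_0^\infty\sup_{|\delta|\le d}\Lambda(v,\delta)\rd v\le Cd^2 .
\]
\end{lemma}

\begin{proof}
By reflection we may take $\delta>0$. Then
\[
\Lambda(u,\delta)=\int_0^\delta\{f(H(-u)+t)-f(H(u)+t)\}\rd t .
\]
If $t\le2u$, the first term of the integrand is at least $g(u)$ and the second is at most $g(u+t/2)$. If $t>2u$, both points lie to the right of the mode. So the integrand is nonnegative. For $t\le u\le2$ it is at least $\lambda u^{k-1}t/2$, which gives the lower bound.

For $t\le d$, the integrand is at most $g((u-d')_+)-g(u+d')$, where $d'=d/(1-\bar\gamma)$. The integral of this expression over $u\in\R_+$ is at most $2d'g(0)$.
\end{proof}

\begin{lemma}\label{max}
Let $\{\varphi_\vartheta\}$ be indexed by a subset of $\R^d$ of diameter at most $D$. Suppose that the class contains the zero function and that $|\varphi_\vartheta-\varphi_{\vartheta'}|\le\|\vartheta-\vartheta'\|F$. Then
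\[
\E\sup_\vartheta|(P_n-P)\varphi_\vartheta|^2\le C_dD^2PF^2/n .
\]
\end{lemma}

This is Theorem 2.14.1 of \citet{VW96}. The class has envelope $DF$, and its covering number at radius $\epsilon\|DF\|_{L_2(Q)}$ is at most $(C/\epsilon)^d$ for every $Q$.

The lower bounds use Le Cam's two-point argument. If two error densities satisfy $n\|\sqrt{f_0}-\sqrt{f_1}\|_2^2\le1/4$, the two sample laws are within $1/2$ in total variation. Under one of them, any estimator then misses by at least half the difference of the two parameter values with probability at least $1/4$.

\subsection{Proof of Theorem \ref{swamp}}

Let $R$ be the expected negative log-likelihood, and let $R_0(a,\varsigma)=\log\varsigma+\E\rho((e-a)/\varsigma)$. Since $\rho(t)\ge c|t|-C$ and $\E|e-a|\ge c(1+|a|)$, the function $R_0$ has a minimizer $(a,\varsigma)$.

When $\sigma=\nu$, the density \eqref{sp} belongs to the location-scale family of $\phi$. Conditioning on $x$ shows that $R\ge R_0(a,\varsigma)$ there. For every $m$, equality holds at the true slopes with $\sigma=\nu=\varsigma$ and the pivot placed at $e=a+\varsigma m$.

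Let $f_0$ be the density of $(e-a)/\varsigma$. At the point just described, the derivative of $R$ with respect to $\log\nu$ is
\[
D(m)=1-\Phi(m)-\int(t-m)_+\rho'(t)f_0(t)\rd t=\int(t-m)_+\rho'(t)\{\phi(t)-f_0(t)\}\rd t .
\]
The second equality is an integration by parts. Thus $D''=\rho'(\phi-f_0)$ almost everywhere. Since $\rho'\ne0$ almost everywhere and $f_0\ne\phi$, some $m$ has $D(m)\ne0$. A small change in $\nu$ then gives a parameter value with $R<R_0(a,\varsigma)$.

On any compact set containing this value, the minimizers of $R$ form a compact set disjoint from $\{\sigma=\nu\}$. The loss is continuous in the parameters and dominated by $C(1+e^2)$. By the uniform strong law, almost surely all limit points of SPEUS are minimizers of $R$. \qed

\subsection{Proof of Theorem \ref{ident}}

Suppose that $M_1=M_2$ on $A$. The increasing homeomorphism $H_1^{-1}\circ H_2$ fixes every point of the closed set $A\cup(-A)$. It therefore preserves each complementary interval, on which $g_1$ is constant. Hence $g_1\circ H_1^{-1}=g_1\circ H_2^{-1}$. This proves sufficiency. It also shows that, for necessity, we need only prove $M_1=M_2$ on $A$.

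Let $f$ be the common density. The involutions $S_j(y)=H_j(-H_j^{-1}(y))$ leave $f$ invariant. So does $T=S_1\circ S_2$, an increasing homeomorphism with finitely many affine pieces.

We claim that $T$ has a fixed point. Otherwise, replacing $T$ by its inverse if needed, $T(y)>y$ for all $y$. The last slope of $T$ is then at least 1, and the intervals $[T^j(0),T^{j+1}(0)]$, $j\in\mathbb Z$, tile $\R$. The continuous function $f$ takes the same values on each interval, so each has positive mass. By a change of variables these masses are nondecreasing for large $j$. This contradicts integrability.

Every component of $\{y:T(y)\ne y\}$ thus has a finite endpoint. All its points converge to that endpoint under iteration of $T$ or of $T^{-1}$. By continuity, $f$ is constant on the component.

Now let $u\in A$ and $y=H_1(u)$. Since $f$ is not locally constant at $y$, we have $T(y)=y$, that is, $S_1(y)=S_2(y)$. Hence $\{H_1(\pm u)\}=\{H_2(\pm u')\}$ for some $u'\ge0$. Comparing distances gives $u'=u$, and comparing midpoints gives $M_1(u)=M_2(u)$.

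If the base is constant on no interval, then $A=\R_+$ and $M$ is unique. The remaining claims follow from Lemma~\ref{form} and \eqref{two}. \qed

\subsection{Proof of Theorem \ref{rates}}

Write $\eta=(\beta,\gamma)$ and $a=\|\beta-\beta^*\|+|\gamma-\gamma^*|$, and let $\hat a$ be the value of $a$ at $\hat\eta$. Checking the cases in \eqref{eps} gives
\begin{equation}\label{bal}
n\gamma^{*2}\varepsilon_n^2(w^*\vee\varepsilon_n)^{2k-1}\le1,\qquad\text{with equality if }\varepsilon_n<1 .
\end{equation}

\emph{The first step.} Its loss equals $1+\int_1^21_{|Z_\theta|>u}\rd u$. For $1\le u\le2$, the shift $\delta_\theta(x,u)=x^T(\beta-\beta^*)+(\gamma-\gamma^*)u$ is bounded by a constant. By \eqref{cover} and Lemma~\ref{margin}, the excess risk is at least
\[
c\,\E\int_1^2\delta_\theta^2\rd u=c\,\E\{x^T(\beta-\beta^*)+\tfrac32(\gamma-\gamma^*)\}^2+\tfrac c{12}(\gamma-\gamma^*)^2\ge c'a^2 .
\]
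If $D/2<\hat a\le D$, the centered empirical excess loss must therefore reach $cD^2$ in absolute value on $\{a\le D\}$. By \eqref{lip}, Lemma~\ref{max} and Markov's inequality, this has probability at most $C/(nD^2)$. Summing over $D=2^jt/\sqrt n$, $j\ge1$, gives
\begin{equation}\label{s1}
\PP(\hat a>t/\sqrt n)\le C/t^2\qquad(t>0).
\end{equation}

\emph{The mean of the second criterion.} The bound for $\hat w$ is trivial if $\varepsilon_n=1$, so assume $\varepsilon_n<1$. Put
\[
\varphi_{\eta,w}=|Z_{\eta,w}|\wedge1-|Z_{\eta,w^*}|\wedge1 .
\]
Since $(|Z_{\eta,w}|-1)_+$ does not depend on $w\in[0,1]$, we have $P_n\varphi_{\hat\eta,\hat w}\le0$.

Let $b=|\gamma^*||w-w^*|$ and $v=w\vee w^*$, so that $b\le v$. For $u\le v/2$,
\[
|u\vee w-u\vee w^*|\ge(v/2)\wedge|w-w^*|\ge|w-w^*|/2 .
\]
If $Ba\le b/4$, it follows that $|\delta_\theta(x,u)|\ge b/4$ for these $u$. Apply the lower bound in Lemma~\ref{margin} to $(\eta,w)$ on $v/4\le u\le v/2$, and use $\Lambda\ge0$ elsewhere. Apply the upper bound to $(\eta,w^*)$, for which $|\delta_\theta|\le Ba$ on $[0,1]$. By \eqref{cover},
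\begin{equation}\label{drift}
P\varphi_{\eta,w}\ge cb^2v^k-Ca^2\qquad\text{whenever }Ba\le b/4 .
\end{equation}

\emph{The fluctuation of the second criterion.} For $j\ge1$, put
\[
h_j=2^jt\varepsilon_n,\qquad b_j=|\gamma^*|h_j,\qquad v_j=w^*\vee h_j ,
\]
and consider the shell $h_j/2<|w-w^*|\le h_j$. It is empty unless $h_j\le2$, which we assume. On the shell, $b\ge b_j/2$ and $v\ge v_j/2$. By \eqref{bal},
\begin{equation}\label{shell}
nb_j^2v_j^{2k-1}\ge4^jt^2 .
\end{equation}
As $v_j\le2$ and $k\ge1$, this implies $t^2/n\le Cb_j^2v_j^k$ and $t^2/n\le Cb_j^2$. Choose a small constant $c_1\le1$. On the shell, $a\le c_1t/\sqrt n$ then implies $Ba\le b/4$, and \eqref{drift} gives $P\varphi_{\eta,w}\ge cb_j^2v_j^k$.

Consider all $(\eta,w)\in\Theta$ with $a\le b_j$ and $|w-w^*|\le h_j$, and index them by $(\eta,|\gamma^*|w)$. The index set has diameter at most $Cb_j$, and $|\gamma|\le3|\gamma^*|$ on it. The function $\varphi_{\eta,w}$ vanishes unless $|y-x^T\beta|\le2(w\vee w^*)$, and hence unless $|e|\le(4+B)v_j$. By \eqref{lip}, Lemma~\ref{max} applies with $F=C1_{|e|\le(4+B)v_j}$, for which $PF^2\le Cv_j$.

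The probability that $\hat a\le c_1t/\sqrt n$ and $\hat w$ lies in the $j$th shell is thus at most
\[
\frac{Cb_j^2v_j/n}{b_j^4v_j^{2k}}\le\frac C{4^jt^2},
\]
by \eqref{shell}. Summing over $j$ and using \eqref{s1} proves the first two bounds in (a). The third follows from $|\hat\xi-\xi^*|\le\hat a+|\gamma^*||\hat w-w^*|$.

\emph{The lower bound.} For $c\le1/2$, choose $w'=w^*\pm c\,\varepsilon_n$ in $[0,1]$, and put $v=w^*\vee w'\le2(w^*\vee\varepsilon_n)$. The two balanced residuals agree outside an interval of length $2v$. Inside it, both lie in $[-v,v]$, and by \eqref{lip} they differ by at most $C|\gamma^*||w'-w^*|$. The two error densities therefore satisfy
\[
\|\sqrt{f_0}-\sqrt{f_1}\|_2^2\le C\gamma^{*2}(w'-w^*)^2v^{2k-1}\le Cc^2/n
\]
by \eqref{bal}. The two-point argument applies when $c$ is small. The two centers differ by $|\gamma^*||w'-w^*|$. \qed

\subsection{Proof of Theorem \ref{eff}}

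\emph{Differentiability.} The density of $(x,y)$ relative to $P_x\otimes\mathrm dy$ is $p_\theta=g(Z_\theta)$. For a general $\theta$, let $\dot M$ and $H'$ be evaluated at $\theta$ and $Z_\theta$. Off the null set $\{|Z_\theta|=w\}$, the residual is continuously differentiable near $\theta$, with gradient $-\dot M/H'$.

Let $q$ be continuously differentiable with compact support. By \eqref{lip} and dominated convergence, $\theta\mapsto q(Z_\theta)$ is continuously differentiable into $L_2$. Uniformly in $\theta$, the $L_2$ norms of this map and of its derivative are at most a constant times $\|q\|_2+\|(1+|z|)q'\|_2$. Our assumptions make this norm finite for $\sqrt g$. Truncation and mollification approximate $\sqrt g$ in this norm by such functions $q$. Hence $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L_2$, with score
\[
\dot\ell_\theta=\psi(Z_\theta)\,\dot M/H' .
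\]

\emph{Information.} Under $P_\theta$, the residual $Z_\theta$ is independent of $x$ and has density $gH'$. For every odd function $\chi$, therefore,
\begin{equation}\label{odd}
\E_\theta\{\chi(Z_\theta)\dot M/H'\mid x,|Z_\theta|\}=0 .
\end{equation}
Scores for the even density $g$ are functions of $|Z_\theta|$, and scores for the design are functions of $x$. By \eqref{odd}, $\dot\ell_\theta$ is orthogonal to both, so it is the efficient score. Its covariance at $\theta^*$ is $\mathcal I$, because the average of $1/H'(z)$ and $1/H'(-z)$ is $(1-\gamma^21_{|z|>w})^{-1}$.

By $\mathcal A_k$, $\psi\ne0$ almost everywhere on $(0,3)$. Suppose that $\mathcal I$ annihilates a vector. The range $w^*<|Z|<3$ forces its $\beta$ and $\gamma$ components to vanish. The range $|Z|<w^*$ then forces its last component to vanish. So $\mathcal I$ is positive definite.

For \eqref{var}, center the nonconstant predictors. This leaves $\gamma$ and $w$ unchanged and makes the slopes orthogonal to the other parameters. Use the local coordinates
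\[
d_1=\mathrm d\beta_1+w^*\mathrm d\gamma+\gamma^*\mathrm dw,\qquad d_2=\mathrm d\beta_1+w^*\mathrm d\gamma,\qquad d_3=\mathrm d\gamma .
\]
The change in $M_\theta$ is $d_1$ for $u<w^*$ and $d_2+d_3(u-w^*)$ for $u>w^*$. The information is thus block diagonal, with blocks $I_0$ and $(1-\gamma^{*2})^{-1}(J_{i+j})_{i,j=0}^1$. Inverting it and using $\mathrm dw=(d_1-d_2)/\gamma^*$ gives \eqref{var}.

\emph{Attainment.} We use the one-step theorem of \citet{Kl87}, in the form of \citet[Theorem 25.57]{vdV98}. Suppose that a model is differentiable in quadratic mean, its efficient information is nonsingular, and a root-$n$ consistent estimator is available. Suppose also that, for every deterministic $\theta_n=\theta^*+O(n^{-1/2})$, the efficient score satisfies
\begin{enumerate}
\item[(i)] $\dot\ell_{\theta_n}\sqrt{p_{\theta_n}}\to\dot\ell_{\theta^*}\sqrt{p_{\theta^*}}$ in $L_2$;
\item[(ii)] it has an estimate $\hat\ell_{\theta_n}$ with $\sqrt nP_{\theta_n}\hat\ell_{\theta_n}\to0$ and $P_{\theta_n}\|\hat\ell_{\theta_n}-\dot\ell_{\theta_n}\|^2\to0$ in probability.
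\end{enumerate}
Then a split-sample Newton step from the discretized initial estimator is efficient. Theorem~\ref{rates} supplies the initial estimator, and (i) was proved above. It remains to check (ii).

By contiguity we may sample from $P_{\theta_n}$. Attach independent random signs to the values $|Z_{\theta_n}|$, which gives a sample from $g$, and transform it by $v=\operatorname{arsinh}z$. The resulting density $\pi(v)=g(\sinh v)\cosh v$ has score
\[
\psi_\pi(v)=-\pi'(v)/\pi(v)=\psi(\sinh v)\cosh v-\tanh v ,
\]
so its Fisher information is finite. For any density with finite Fisher information, \citet[Lemma 6.1]{Bi82} gives a bounded kernel estimate with $\int(\hat\psi_\pi-\psi_\pi)^2\pi\to0$ in probability. Taking its odd part does not increase the error.

Set $\hat\psi(\sinh v)=\{\hat\psi_\pi(v)+\tanh v\}/\cosh v$. Then $\hat\psi$ is odd and $\int(1+z^2)(\hat\psi-\psi)^2g\to0$ in probability. The estimate $\hat\ell_\theta=\hat\psi(Z_\theta)\dot M/H'$ therefore meets the second requirement in (ii). Its mean is exactly zero by \eqref{odd}. \qed

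\subsection{Proof of Theorem \ref{smooth}}

Put $h=n^{-1/(2s+1)}$, so that $r_n=h^{s-1}=(nh^3)^{-1/2}$. We drop the stars from $\gamma^*$ and $w^*$. Under either choice in \eqref{two},
\begin{equation}\label{shift}
w=|m|-\gamma m,\qquad u(t)=t-\gamma m\quad(t\ge|m|).
\end{equation}

\emph{Upper bound.} All orders below are uniform over $\mathcal P_s$. Theorem~\ref{rates} gives $\hat w-w=O_P(n^{-1/5})$, which settles $s=2$. It also gives $\hat w-w=O_P(r_n)$ when $w\ge h/2$. For $s\ge3$ we construct a second estimator with error $O_P(r_n)$ when $w\le2h$.

Let $\phi$ be the smooth base. By \eqref{shift}, the error density agrees on $[2w,\infty)$ with
\[
f_+(r)=K^{-1}\phi\Big(\frac r{1+\gamma}+\gamma m\Big).
\]
This function has $s$ bounded derivatives on $\R$ and its maximum at $\zeta=-\gamma(1+\gamma)m$. When $w\le2h$, we have $|\zeta|\le Lh$ with $L=4/(1-\bar\gamma)$. Assumption $\mathcal A_2$ and Lemma~\ref{form} give $-\phi'(t)\ge ct$ on $[0,1]$. So, for large $n$,
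\begin{equation}\label{curv}
|f_+'(r)|\ge c|r-\zeta|\qquad(|r|\le Lh).
\end{equation}

We estimate $\zeta$ by extrapolating from the right. Choose smooth functions $W_0,\dots,W_{s-2}$ supported in $[6,7]$ with $\int v^iW_j(v)\rd v=1_{i=j}$ for $0\le i,j\le s-2$. Define
\[
d_j(\beta)=-h^{-2}P_nW_j'\Big(\frac{y-x^T\beta}h\Big),\qquad \hat D(\tau)=\sum_{j=0}^{s-2}d_j(\hat\beta)\tau^j .
\]
For fixed $\beta$ with $B\|\beta-\beta^*\|\le h$, only errors in $[5h,8h]$ contribute. Integration by parts and Taylor's theorem give
\[
\E d_j(\beta)=\E\int W_j(v)f_+'\big(hv+x^T(\beta-\beta^*)\big)\rd v=\frac{h^jf_+^{(j+1)}(0)}{j!}+O(h^{s-1}+\|\beta-\beta^*\|).
\]
The variance of $d_j(\beta^*)$ is $O(1/(nh^3))$. Apply Lemma~\ref{max} to the increments from $\beta^*$, with $D=2h$ and $F=Ch^{-3}1_{|e|\le8h}$. It shows that $d_j(\beta)-\E d_j(\beta)=O_P(r_n)$ uniformly over these $\beta$. Together with \eqref{s1} and Taylor's theorem, this yields
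\[
\sup_{|\tau|\le L}|\hat D(\tau)-f_+'(h\tau)|=O_P(r_n).
\]
Let $\hat\zeta=h\argmin_{|\tau|\le L}|\hat D(\tau)|$. Since $f_+'(\zeta)=0$, \eqref{curv} gives $\hat\zeta-\zeta=O_P(r_n)$. Put $\check m=-\hat\zeta/\{\hat\gamma(1+\hat\gamma)\}$, or $0$ if $\hat\gamma=0$, and $\check w=|\check m|-\hat\gamma\check m$. Then $\check w-w=O_P(r_n)$ by \eqref{shift} and $|\gamma|\ge\gamma_0$.

Report $\hat w$ if $\hat w>h$, and $\check w$ otherwise. As $n^{-1/5}=o(h)$, we have $|\hat w-w|\le h/2$ with probability tending to one. On that event each estimator is used only in the range where its error is $O_P(r_n)$. Substitution in $\xi=\beta_1+\gamma w$ gives the same rate for $\xi$.

\emph{Lower bound.} Take $\gamma=\gamma_0$ and fix $\beta^*$ and the design. Let $f_0$ be the error density with $w=0$ and standard normal base $\phi_0$. Let $\chi$ be smooth, odd, and equal to 1 on $[1,\infty)$. For a small constant $\epsilon>0$, put
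\[
m=\epsilon h^{s-1},\qquad T(t)=t-\gamma m\chi(t/h),\qquad \phi_1\propto\phi_0\circ T .
\]
Let $f_1$ be the error density with base $\phi_1$, this $m$, the scales in \eqref{two}, and $\kappa=0$. It has $w=(1-\gamma)m$.

We check that this model lies in $\mathcal P_s$. The map $T$ is odd, and $1/2\le T'\le3/2$ for small $\epsilon$. Its derivatives of orders $1,\dots,s-1$ are bounded uniformly in $n$. Its $s$th derivative is $O(1/h)$ and vanishes outside $[-h,h]$. In the $s$th derivative of $\phi_0\circ T$, it is multiplied by $\phi_0'(T)$, which is $O(h)$ on that interval. Thus $\phi_1$ has $s$ uniformly bounded derivatives. Also $-\phi_1'=TT'\phi_1$, so $\phi_1$ is unimodal and $-\phi_1'(t)\ge ct$ on any fixed bounded interval of $\R_+$. Both models therefore belong to $\mathcal P_s$ when $B$ is large and $\lambda$ is small.

By Lemma~\ref{form}, $f_1$ is proportional to the function $\tilde f$ defined by $\tilde f(H(\pm u(t)))=\phi_0(T(t))$. For $t\ge h$, \eqref{shift} gives $T(t)=u(t)\ge w$. Hence $\tilde f=f_0$ outside an interval of length at most $2h$. Inside it, $\tilde f$ and $f_0$ are values of $\phi_0$ at two points of $[0,h]$. These points differ by $O(m)$, by \eqref{lip} and $|T(t)-u(t)|\le Cm$. Since $|(\sqrt{\phi_0})'|\le Ch$ on $[0,h]$,
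\[
\|\tilde f^{1/2}-f_0^{1/2}\|_2^2\le Cm^2h^3=C\epsilon^2/n .
\]
Normalizing $\tilde f$ at most doubles this distance. The values of $w$ in the two models differ by $(1-\gamma)\epsilon r_n$, and those of $\xi$ by $\gamma(1-\gamma)\epsilon r_n$. The two-point argument completes the proof. \qed

\end{document}
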